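# Testing decision trees with fewer queries than learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that decision trees over the Boolean cube can be tested with polynomially fewer queries than are needed to learn them, as soon as the tester is allowed any polynomial slack in size. For every $1\le K\le s$, we distinguish size-$s$ trees from functions that are $\varepsilon$-far from size-$Ks$ trees with $(s/K^{c})\cdot\mathrm{poly}(\log s,1/\varepsilon)$ queries, where $c>0$ depends only on $\varepsilon$. In particular, polylogarithmic slack suffices for $o(s)$ queries. Earlier testers with $o(s)$ queries needed quasipolynomial slack.

At the other end of the tradeoff, for any fixed $\gamma,\varepsilon>0$ and any target function, $\tilde O(s^\gamma)$ queries give an estimate that lies, up to $\varepsilon$, between the errors of the best size-$\mathrm{poly}(s)$ tree and the best size-$s$ tree. Neither bound depends on the dimension. Both come from local learners that grow a single strand of their hypothesis and attach a whole subtree at each step.

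## 1 Introduction

We study *testing with sublearning complexity*, a problem raised for decision trees by Kearns and Ron [KR00]. We have query access to a function $f$, and we want to know whether a decision tree with about $s$ leaves describes it. Learning such a tree takes $\Omega(s)$ queries. Can we certify that a good tree of comparable size exists with far fewer? If no small tree is perfect, can we estimate how well one would do?

**Motivating applications.** Suppose that $f$ is an expensive black-box model that we hope to replace by a tree. A tester tells us in advance whether the attempt can succeed, and an estimator tells us what accuracy to expect [BH18, KV18]. Either is useful only if the tree it vouches for is not much larger than the one we asked for. The same issue arises when features are costly to acquire: a polynomial loss in size corresponds to a constant factor in the number of features read, and a quasipolynomial loss to an unbounded factor.

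**Prior works on testing decision trees.** Kearns and Ron considered threshold trees over $[0,1]^d$ for constant $d$. Their tester uses roughly $\sqrt s$ random examples. It relaxes both the size and the distance at which it must reject, and its guarantees degrade exponentially with $d$.

For Boolean features in unbounded dimension, testers with no slack in size use $\tilde O(s^4/\varepsilon^2)$ [DLM+07], $\tilde O(s/\varepsilon^2)$ [CGM11], and $\tilde O(s/\varepsilon)$ queries [Bsh20]; see also [BH26]. They all learn the tree implicitly. The lower bound of [DLM+07, BBM12] is $\Omega(\log s)$. Bshouty and Haddad-Zaknoon [BH22] gave a polynomial-time tester against size $s^{O(\log s)}$ that makes $\mathrm{poly}(s)$ queries.

### 1.1 Growing one strand of a tree

Our starting point is an idea of Blanc, Gupta, Lange, and Tan [BGLT20]. If each split of a top-down learner is chosen from a small minibatch of points reaching that node, then the hypothesis can be evaluated at a point by growing only the root-to-leaf *strand* that the point follows. A few random strands then reveal the error of a tree that is never built. They used this to estimate the performance of greedy heuristics. Blanc, Lange, and Tan later obtained a guarantee against the best tree, for arbitrary targets.

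**Theorem 1 of [BLT22].** *Given queries to $f$, one can provide query access to a decision tree of size $s^{O((\log s)^2/\varepsilon^3)}$ whose error is $O(\mathrm{opt}_s)+\varepsilon$ with high probability. Each evaluation makes $\mathrm{poly}(\log s,1/\varepsilon)\cdot\log d$ queries to $f$.*

The known testers therefore either make at least $s$ queries or vouch only for a tree of quasipolynomial size. The open problems of [BLT22] include narrowing this gap in size, and closing the exponential gap in query complexity for testers without slack.

**Our contributions.** We show that sublearning query complexity is possible with polynomial slack, and even with polylogarithmic slack.

1. *Near-linear size.* A factor $K$ of slack in size saves a factor $K^{\Omega_\varepsilon(1)}$ in queries.
2. *Polynomial size, for arbitrary targets.* About $s^\gamma$ queries give local access to a tree of size $\mathrm{poly}(s)$ and error $\mathrm{opt}_s+\varepsilon$.
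3. *Dimension-free testing and estimation.* Both learners yield testers whose query complexity does not depend on $d$.

The table compares these results for constant $\varepsilon$ and $\gamma$.

| Tester | Rejects functions far from size | Queries |
|---|---|---|
| [Bsh20] | $s$ | $s\cdot\mathrm{polylog}(s)$ |
| [BH22] | $s^{O(\log s)}$ | $\mathrm{poly}(s)$ |
| [BLT22] | $s^{O(\log^2 s)}$ | $\mathrm{polylog}(s)\cdot\log d$ |
| Theorem 3(a) | $Ks$ | $(s/K^{c})\cdot\mathrm{polylog}(s)$ |
| Theorem 3(b) | $\mathrm{poly}(s)$ | $s^\gamma\cdot\mathrm{polylog}(s)$ |

Our results concern query complexity only. Unlike the algorithms of [BLT22, BH22], ours use exhaustive search between queries. We obtain no saving when $K=1$.

### 1.2 Formal statements of our results

**Feature space and distributional assumptions.** The target is a function $f:\{\pm1\}^d\to\{\pm1\}$, accessed by membership queries. Distances, norms, and inner products refer to the uniform distribution. We write $\mathrm{error}_f(T)=\Pr[T(x)\ne f(x)]$, and $\mathrm{opt}_s(f)$ for the least error of a tree with at most $s$ leaves. Throughout, $s,d\ge2$ and $\varepsilon,\gamma\in(0,\frac12)$.

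**Notation and terminology.** No tree reads a variable twice along a path. The set of variables that $T$ reads on $x$ is $\mathrm{path}_T(x)$. A subcube $u$ fixes a set $\mathrm{fix}(u)$ of variables, and the others are *free*. We identify a node of a tree with its subcube. The restriction $f_u$ is a function of the free variables, and the restriction $T_u$ is a tree on them. The point $x^{\oplus i}$ is $x$ with bit $i$ flipped, $xz$ is the coordinatewise product, and $\chi_A(x)=\prod_{i\in A}x_i$. A size-$s$ tree satisfies
$$\Pr\big[\,|\mathrm{path}_T(x)|>k\,\big]\le s2^{-k}.\tag{1}$$

**Definition 1 (Local learner).** A *$q$-query local learner of size $S$* receives a random seed and a point $x^\star$, makes at most $q$ queries to $f$, and outputs $T(x^\star)$. Here $T$ is a decision tree of size at most $S$ that depends only on $f$ and the seed. These requirements must hold for every $f$.

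Both of our learners follow the template in Figure 1. The subroutine $\mathrm{Split}(u)$ returns an unlabeled tree on the free variables of $u$, and $\mathrm{Complete}(u)$ returns a labeled one. Each uses a minibatch of uniform points from $u$.

> $\mathrm{Strand}(x^\star)$:
>
> 1. Read a uniform $r\in\{0,\dots,R-1\}$ from the seed. Let $u_0$ be the whole cube.
> 2. For $t=0,\dots,r-1$, let $u_{t+1}\subseteq u_t$ be the leaf of $\mathrm{Split}(u_t)$ that contains $x^\star$.
> 3. Output the value of $\mathrm{Complete}(u_r)$ at $x^\star$.
>
> *Figure 1. The seed holds independent randomness for each pair $(t,u)$, so all inputs $x^\star$ are answered according to one tree.*

**Theorem 1 (Local learning with near-linear size).** *There is $c=\Omega(\varepsilon^2/\log^2(1/\varepsilon))$ such that for all $1\le K\le s$ there is a local learner of size $Ks$ that makes*
$$\frac{s}{K^{c}}\cdot\mathrm{poly}(\log s,\log d,1/\varepsilon)$$
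*queries and satisfies $\mathbb E[\mathrm{error}_f(T)]\le\varepsilon$ whenever $f$ is a size-$s$ decision tree.*

**Theorem 2 (Agnostic local learning with polynomial size).** *There is a local learner of size $S=(s/\varepsilon)^{\tilde O(1/(\gamma^2\varepsilon^3))}$ that makes*
$$s^\gamma\cdot\mathrm{poly}(\log s,1/\varepsilon)\cdot\log d$$
*queries and satisfies $\mathbb E[\mathrm{error}_f(T)]\le\mathrm{opt}_s(f)+\varepsilon$ for every $f$.*

The expectations are over the seed. By Markov's inequality, a seed exceeds the stated bound by at most $\varepsilon$ with probability $\Omega(\varepsilon)$. Trying $O(\log(1/\delta)/\varepsilon)$ seeds and comparing them on random points therefore gives confidence $1-\delta$, at an additional error of $O(\varepsilon)$.

**Theorem 3 (Testing and estimation).** *Let $c$, $K$, and $S$ be as above. Each of the following tasks can be solved with probability at least $\frac23$.*

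*(a) Accept if $f$ is a size-$s$ decision tree and reject if $\mathrm{opt}_{Ks}(f)\ge\varepsilon$, using $(s/K^c)\cdot\mathrm{poly}(\log s,1/\varepsilon)$ queries.*

*(b) For arbitrary $f$, output $e$ with $\mathrm{opt}_S(f)-\varepsilon\le e\le\mathrm{opt}_s(f)+\varepsilon$, using $s^\gamma\cdot\mathrm{poly}(\log s,1/\varepsilon,1/\gamma)$ queries.*

## 2 Proof overview of Theorems 1 and 2

The learners of [BGLT20, BLT22] choose one variable per minibatch. A single variable is only guaranteed to make a little progress, and their strands end up much longer than $\log s$. We instead choose a whole subtree per minibatch, and we stop after a number of rounds that does not depend on $s$.

For Theorem 1, let $T^\star$ be the unknown tree. Every variable to which $f$ is sensitive at $x$ lies on $\mathrm{path}_{T^\star}(x)$. So once our strand has read $b$ such variables, the remaining path of $x$ is shorter by $b$. Leaves that are this shallow can be learned with a factor $2^b$ fewer examples.

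We keep attaching the shallow subtree that achieves this for the most new points. When no subtree helps, neither does the top of the restricted $T^\star$ itself, so the remaining points are rarely sensitive to the variables read there. We show that such a tree has a short approximate description. It consists of the shallow leaves, together with a low-degree polynomial that stands in for the top levels.

For Theorem 2, we attach subtrees of depth $k\approx\log s$. There are too many of these to compare with $s^\gamma$ examples. However, a tree that is *run on a noisy copy of its input* is close to a low-degree polynomial of small Fourier weight, so one small minibatch evaluates all noisy trees at once. The noise needed for this flips several answers along a typical path, and it could ruin $T^\star$. Lemma 5 shows that whenever it does, the noisy version of $T^\star$ reads variables of total influence $\Omega(k)$. A smoothed version of $f$ has total influence $O(k)$, so this can happen in only a constant number of rounds on average.

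In both analyses we take $x^\star$ uniform and let $u_0,\dots,u_R$ be the subcubes obtained by running step 2 of Figure 1 for $R$ rounds. We use the following fact without further mention.

**Fact 1.** *Conditioned on $u_t$ and on the randomness of earlier rounds, $x^\star$ is uniform in $u_t$ and independent of the randomness used in round $t$.*

This holds because the earlier rounds determine a partition into subcubes, and $u_t$ is the part containing $x^\star$.

## 3 Proof of Theorem 1

Set
$$\eta=\frac{\varepsilon}{40},\qquad R=20\Big\lceil\frac{\ln(1/\eta)}{\eta}\Big\rceil,\qquad b=\Big\lfloor\frac{\log K}{R^2}\Big\rfloor,\qquad \ell=Rb,\qquad k=\lceil\log(sR)\rceil,$$
and let $c=1/R^2$. If $b=0$ then $K^c<2$, and empirical risk minimization over all size-$s$ trees proves the theorem. We therefore assume $b\ge1$. Note that $b\le\ell/20$ and $\ell\le k/20$. In the analysis, $T^\star$ is a size-$s$ tree that computes $f$.

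**Definition 2 (Covered points and gain).** Let $\mathrm{Sens}(x)=\{i:f(x)\ne f(x^{\oplus i})\}$. A point $x\in u$ is *covered in $u$* if $|\mathrm{Sens}(x)\cap\mathrm{fix}(u)|\ge b$. For a tree $Q$ of depth at most $\ell$ on the free variables of $u$, define
$$\mathrm{Gain}_u(Q)=\Pr_{x\in u}\big[\,x\text{ is not covered in }u\text{ and }|\mathrm{Sens}(x)\cap\mathrm{path}_Q(x)|\ge b\,\big].$$

The subroutine $\mathrm{Split}(u)$ draws $n_1=O(R^2(2^\ell\log d+\log R))$ points from $u$, finds their sensitive sets, and returns the tree $Q$ of largest empirical gain.

### 3.1 Properties of the splits

**Lemma 1 (Sensitive sets are cheap to find).** *There is a procedure that makes $O(\log^2(ds/\delta))$ queries and, if $f$ is a size-$s$ tree, outputs $\mathrm{Sens}(x)$ with probability at least $1-\delta$ over a uniform $x$ and its own coins.*

*Proof.* Let $D=\lceil\log(2ds/\delta)\rceil$. By (1), with probability at least $1-\delta/2$ all $d$ neighbors of $x$ have paths of length at most $D$ in $T^\star$. Suppose that this holds.

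Draw $O(D\log(d/\delta))$ sets $Z$, each containing every coordinate independently with probability $1/(4D)$. For each, query $f$ at $x$ with the coordinates of $Z$ flipped. Given that $i\in Z$, the set $Z\setminus\{i\}$ misses $\mathrm{path}_{T^\star}(x^{\oplus i})$ with probability at least $\frac34$, in which case the answer is $f(x^{\oplus i})$.

By Chernoff and union bounds, with probability at least $1-\delta/2$ the majority answer among the sets containing $i$ equals $f(x^{\oplus i})$ for every $i$. Comparing these values with $f(x)$ gives $\mathrm{Sens}(x)$. ∎

Until the end of this section we analyze the *ideal* run, in which $\mathrm{Split}$ is given the true sensitive sets.

**Lemma 2 (Little gain is left).** $\mathbb E\big[\max_Q\mathrm{Gain}_{u_r}(Q)\big]\le4/R$.

*Proof.* There are $d^{O(2^\ell)}$ candidates $Q$. By Hoeffding's inequality, all empirical gains are accurate to $1/R$ except with probability $1/R$. Hence the tree $Q_t=\mathrm{Split}(u_t)$ satisfies
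$$\mathbb E[\mathrm{Gain}_{u_t}(Q_t)]\ge\mathbb E\big[\max_Q\mathrm{Gain}_{u_t}(Q)\big]-3/R.$$
The left side is at most the probability that $x^\star$ is covered in $u_{t+1}$ but not in $u_t$. These events are disjoint for different $t$, so the left sides sum to at most $1$. Averaging over $t\in\{0,\dots,R-1\}$ proves the lemma. ∎

**Definition 3 (Exposure).** Let $T$ be a tree. A point $x$ is *deep* if $|\mathrm{path}_T(x)|>k-b$, and *shallow* otherwise. Let $\pi_j(x)$ be $x$ with the $j$-th variable on its path flipped, with $\pi_j(x)=x$ if the path is shorter than $j$. The *exposure* of $T$ is
$$X(T)=\frac1\ell\sum_{j=1}^{\ell}\Pr\big[\,x\text{ is deep and }T(x)\ne T(\pi_j(x))\,\big].$$

Each $\pi_j$ is an involution, because flipping the $j$-th variable leaves the first $j-1$ answers unchanged.

**Lemma 3 (Restrictions have small exposure).** $\mathbb E[X(T^\star_{u_r})]\le6/R$.

*Proof.* Fix $u$, and let $Q$ consist of the top $\ell$ levels of $T^\star_u$. Then
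$$X(T^\star_u)=\tfrac1\ell\,\mathbb E_{x\in u}\big[\mathbf 1[x\text{ is deep in }T^\star_u]\cdot|\mathrm{Sens}(x)\cap\mathrm{path}_Q(x)|\big].$$
Points for which the intersection has fewer than $b$ elements contribute at most $b/\ell=1/R$.

Since $\mathrm{Sens}(x)\subseteq\mathrm{path}_{T^\star}(x)$, the path of a covered point is shorter by at least $b$ in $T^\star_u$ than in $T^\star$. So a point that is deep in $T^\star_u$ is either not covered, or has a path longer than $k$ in $T^\star$. This gives
$$X(T^\star_u)\le1/R+\mathrm{Gain}_u(Q)+\Pr_{x\in u}\big[\,|\mathrm{path}_{T^\star}(x)|>k\,\big].$$
Now take expectations and apply Lemma 2 and (1). ∎

### 3.2 Trees of small exposure have short descriptions

**Lemma 4 (Compression).** *On any set of at most $d$ variables there is a class $\mathcal H$ of Boolean functions, with $\log|\mathcal H|=O(2^{k-b}\eta^{-2}\log d)$, such that every tree $T$ satisfies*
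$$\min_{h\in\mathcal H}\Pr[h(x)\ne T(x)]\le40\ln(1/\eta)\,X(T)+2\Pr\big[\,|\mathrm{path}_T(x)|>k\,\big]+2\eta.$$

*Proof.* Let $p=10\ln(1/\eta)/\ell$, $\rho=1-2p$, and $M=\ell/20$. Then $p\le\eta/2$, $M$ is an integer, and $\rho^M\le\eta$.

*Step 1: adding noise to the top levels.* Start at $x^0=x$. For $j=1,\dots,\ell$, let $x^j=\pi_j(x^{j-1})$ with probability $p$, and let $x^j=x^{j-1}$ otherwise. If $x$ is uniform then so is every $x^j$. With expectations over this walk, define
$$(Wh)(x)=\mathbb E[h(x^\ell)],\qquad \Psi(x)=\mathbb E\sum_{j=1}^\ell\mathbf 1[x^{j-1}\text{ and }x^j\text{ are shallow}]\,\big(T(x^{j-1})-T(x^j)\big).$$
By telescoping, $T-WT-\Psi$ is the same sum taken over the steps with a deep endpoint. Since $\pi_j$ is an involution,
$$\|T-WT-\Psi\|_1\le\sum_{j=1}^\ell2p\cdot2\Pr\big[\,y\text{ is deep and }T(y)\ne T(\pi_j(y))\,\big]=4p\ell\,X(T).\tag{2}$$
As $\ell\le k-b$, the function $\Psi$ is determined by the top $k-b$ levels of $T$ and the labels of the leaves in those levels. So there are $d^{O(2^{k-b})}$ possibilities for $\Psi$.

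Let $\bar T$ be $T$ truncated at depth $k$, with the new leaves labeled arbitrarily. Then
$$\|WT-W\bar T\|_1\le\|T-\bar T\|_1\le2\Pr\big[\,|\mathrm{path}_T(x)|>k\,\big].\tag{3}$$

*Step 2: lowering the degree.* Let $U_jh=h\circ\pi_j$. For $\zeta\in\mathbb C$ define
$$W_j(\zeta)=\tfrac{1+\zeta}2\,\mathrm{Id}+\tfrac{1-\zeta}2\,U_j,\qquad F(\zeta)=W_1(\zeta)\cdots W_\ell(\zeta)\,\bar T,$$
so that $F(\rho)=W\bar T$. The operator $U_j$ is a self-adjoint involution, and $W_j(\zeta)$ acts on its two eigenspaces as multiplication by $1$ and by $\zeta$. For $|\zeta|=1$ it is therefore unitary, and $\|F(\zeta)\|_2=1$.

Let $v$ range over the leaves of the tree formed by the top $\ell$ levels of $T$. The walk ends in $v$ with probability $\prod_{i\in\mathrm{fix}(v)}\frac{1+\rho v_ix_i}2$, and in that case it has changed no variable outside $\mathrm{fix}(v)$. Thus
$$F(\zeta)(x)=\sum_v\bar T_v(x)\prod_{i\in\mathrm{fix}(v)}\frac{1+\zeta v_ix_i}2.$$
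This reasoning applies to every $\zeta\in[0,1]$. Both sides are polynomials in $\zeta$, so the identity holds on all of $\mathbb C$. Expanding gives $F(\zeta)=\sum_j\zeta^jF_j$, where
$$F_j=\sum_v2^{-|\mathrm{fix}(v)|}\sum_{A\subseteq\mathrm{fix}(v),\ |A|=j}\chi_A(v)\,\chi_A\bar T_v.\tag{4}$$

The $F_j$ need not be orthogonal, so we truncate with a classical device for bounded analytic functions [Bab58]. Let
$$G=\sum_{j<M}(\rho^j-\rho^{2M-j})F_j.$$
The Poisson kernel $P_\rho(\theta)=\sum_{n\in\mathbb Z}\rho^{|n|}e^{in\theta}$ is nonnegative and has mean $1$. We have
$$F(\rho)-G=\rho^M\sum_j\rho^{|j-M|}F_j=\frac{\rho^M}{2\pi}\int_0^{2\pi}P_\rho(\theta)\,e^{-iM\theta}F(e^{i\theta})\,d\theta,$$
and hence
$$\|W\bar T-G\|_2\le\rho^M\le\eta.\tag{5}$$

*Step 3: sparsifying.* An *atom* is a function $\chi_AT'$, where $|A|\le\ell$ and $T'$ is a tree of depth at most $k-\ell$. Atoms are $\pm1$-valued and closed under negation. Since $\ell\le2^{k-\ell}$, there are $d^{O(2^{k-\ell})}$ of them.

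By (4), $G$ is a nonnegative combination of atoms of total weight at most
$$\sum_{j<\ell/20}\binom\ell j\le B:=2^{0.3\ell},$$
since the binary entropy of $1/20$ is less than $0.3$. So $G/B$ is the mean of some distribution on atoms.

We apply Maurey's sampling argument [Pis81]. Let $G'$ be $B$ times the average of $\lceil B^2/\eta^2\rceil$ independent draws from this distribution. Then $\mathbb E\|G-G'\|_2^2\le\eta^2$, so some outcome has
$$\|G-G'\|_2\le\eta.\tag{6}$$
The logarithm of the number of possibilities for $G'$ is $O(2^{0.6\ell}\eta^{-2}\cdot2^{k-\ell}\log d)$, which is $O(2^{k-b}\eta^{-2}\log d)$.

Let $\mathcal H$ consist of the functions $\mathrm{sign}(\Psi+G')$, over all possible $\Psi$ and $G'$. Such a function disagrees with $T$ with probability at most $\|T-\Psi-G'\|_1$. Adding (2), (3), (5), and (6) proves the lemma. ∎

The subroutine $\mathrm{Complete}(u)$ queries $n_2=O(\eta^{-2}\log(|\mathcal H|/\eta))$ uniform points of $u$ and finds $\hat h\in\mathcal H$ of least empirical error. It returns a size-$s$ tree closest to $\hat h$, which takes no further queries.

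*Proof of Theorem 1.* We first bound the error of the ideal run. By Lemmas 3 and 4 and (1), the expected distance from $f_{u_r}$ to $\mathcal H$ is at most
$$\frac{240\ln(1/\eta)}R+\frac2R+2\eta\le15\eta.$$
All empirical errors are accurate to $\eta$ except with probability $\eta$, so $\hat h$ has expected error at most $18\eta$. Since $f_{u_r}$ is itself a size-$s$ tree, the returned tree is no farther from $\hat h$ than $f_{u_r}$ is. By the triangle inequality, its expected error is at most $36\eta$.

The real run uses Lemma 1 with $\delta=\eta/(Rn_1)$. In the ideal run on a uniform $x^\star$, every point drawn by $\mathrm{Split}$ is marginally uniform on the whole cube. The two runs therefore agree except with probability $\eta$, and $\mathbb E[\mathrm{error}_f(T)]\le37\eta\le\varepsilon$.

The remaining bounds hold for every $f$. The hypothesis has size at most $2^{R\ell}s\le Ks$. The number of queries is
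$$Rn_1\cdot O(\log^2(ds/\delta))+n_2=(2^\ell+2^{k-b})\cdot\mathrm{poly}(\log s,\log d,1/\varepsilon),$$
and $2^\ell\le2^{k-b}\le4Rs/K^c$. ∎

## 4 Proofs of Theorems 2 and 3

We prove Theorem 2 in the following form.

**Theorem 4 (Depth version of Theorem 2).** *For every $k\ge1$ there is a local learner whose hypothesis has depth $k\cdot\tilde O(1/(\gamma^2\varepsilon^3))$, which makes $2^{\gamma k}\cdot\mathrm{poly}(k,1/\varepsilon)\cdot\log d$ queries, and which satisfies*
$$\mathbb E[\mathrm{error}_f(T)]\le\mathrm{error}_f(T^\star)+\varepsilon$$
*for every $f$ and every tree $T^\star$ of depth at most $k$.*

Theorem 2 follows from (1) by taking $k=\lceil\log(2s/\varepsilon)\rceil$ and accuracy $\varepsilon/2$.

We use standard Fourier notation [O'D14]. Write $z\sim\rho$ for a string of independent signs of mean $\rho$. The noise operator $N_\rho g(x)=\mathbb E_{z\sim\rho}[g(xz)]$ is self-adjoint and multiplies $\chi_A$ by $\rho^{|A|}$. Derivatives and total influence are
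$$D_ig(x)=\tfrac12\big(g(x^{i\to1})-g(x^{i\to-1})\big),\qquad I(g)=\sum_i\mathbb E[(D_ig)^2]=\sum_A|A|\,\hat g(A)^2.$$
For a tree $Q$, let $Q^z$ be the tree $x\mapsto Q(xz)$.

### 4.1 Noisy trees

For a real-valued $g$ and a tree $Q$, define
$$\mathrm{Score}_\rho(g,Q)=\mathop{\mathbb E}_{x,\ z\sim\rho}\ \sum_{i\in\mathrm{path}_Q(xz)}(D_ig(x))^2.$$
Restricting $g$ to a leaf removes from its total influence exactly the derivatives along the path to that leaf. So if $v$ is the leaf of $Q^z$ reached by a uniform point, and $z\sim\rho$, then
$$\mathbb E[I(g_v)]=I(g)-\mathrm{Score}_\rho(g,Q).\tag{7}$$

The next lemma is a hybrid argument in the spirit of [OSSS05]. What matters for us is that its right side involves only the *noisy* path.

**Lemma 5 (Noise hurts only trees of high score).** *For every real-valued $g$, every $\rho\in[0,1]$, and every tree $T$ of depth at most $k$,*
$$\langle g,T-N_\rho T\rangle\le(1-\rho)\mathop{\mathbb E}_{x,\ z\sim\rho}\sum_{i\in\mathrm{path}_T(xz)}|D_ig(x)|\le(1-\rho)\sqrt{k\cdot\mathrm{Score}_\rho(g,T)}.$$

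*Proof.* The second inequality is Cauchy–Schwarz. We prove the first, for all $g$ at once, by induction on the depth. For a single leaf both sides vanish.

Otherwise, let $x_i$ be the root variable and let $T_+$ and $T_-$ be the subtrees, which do not depend on $x_i$. Put $w_\pm(x)=\frac12(1\pm\rho x_i)$. Then $N_\rho T=\sum_\pm w_\pm N_\rho T_\pm$, and so
$$T-N_\rho T=(1-\rho)\,x_i\,\frac{T_+-T_-}2+\sum_\pm w_\pm\,(T_\pm-N_\rho T_\pm).$$
The inner product of the first term with $g$ is
$$(1-\rho)\,\mathbb E\big[D_ig\cdot\tfrac12(T_+-T_-)\big]\le(1-\rho)\,\mathbb E|D_ig|.$$
For the other two terms, apply the induction hypothesis to $w_\pm g$ and $T_\pm$. For $j\ne i$ we have $|D_j(w_\pm g)|=w_\pm|D_jg|$. Since $w_\pm(x)$ is the probability that $xz$ enters $T_\pm$, the three bounds add up to the claimed one. ∎

### 4.2 Provable guarantees for the agnostic learner

Let $\eta=\varepsilon/3$. As in [BLT22, BLQT22], we first smooth the target. Let $\rho_0=1-\eta/k$ and $g=N_{\rho_0}f$. This noise changes the leaf of $T^\star$ with probability at most $\eta/2$, so
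$$\langle g,T^\star\rangle\ge\langle f,T^\star\rangle-\eta.\tag{8}$$
Every restriction $g_u$ is $N_{\rho_0}$ applied to a $[-1,1]$-valued function of the free variables. Hence
$$|D_ig_u|\le1\qquad\text{and}\qquad I(g_u)\le\max_jj\rho_0^{2j}\le k/\eta.\tag{9}$$

For a parameter $\beta\in(0,1)$ to be chosen later, set
$$m=\lceil\beta k\rceil,\qquad\rho=1-\frac1m,\qquad\Delta=\frac{\eta^2m^2}k,\qquad R=\Big\lceil\frac k{\eta\Delta}\Big\rceil.$$
Let $M$ be the least nonnegative integer with $\rho^{M+1}\le1/(2R)$, and let $B=\sum_{j\le M}\binom kj$. Note that $\Delta/k\le\eta^2$ and $R\ge1/\eta$.

**Lemma 6 (One minibatch evaluates every noisy tree).** *For any subcube $u$, we can use $B^2\cdot\mathrm{poly}(k,1/\eta)\cdot\log d$ queries to obtain the following, except with probability $\Delta/k$. Simultaneously for all trees $Q$ of depth at most $k$ on the free variables, we get $\mathrm{Score}_\rho(g_u,Q)$ to within $\Delta$ and $\langle g_u,N_\rho Q\rangle$ to within $\eta$.*

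*Proof.* Let $q_i(x)=\mathbf 1[i\in\mathrm{path}_Q(x)]$, and let $a(A,i)=\mathbb E[\chi_A\,(D_ig_u)^2]$. The two quantities are
$$\sum_i\sum_A\rho^{|A|}\,\hat q_i(A)\,a(A,i)\qquad\text{and}\qquad\sum_A\rho^{|A|}\,\hat Q(A)\,\widehat{g_u}(A).$$
We discard the terms with $|A|>M$. By Cauchy–Schwarz, (9), and $\sum_i\|q_i\|_2^2\le k$, the first sum changes by at most
$$\frac1{2R}\sum_i\|q_i\|_2\,\|(D_ig_u)^2\|_2\le\frac1{2R}\sqrt{k\cdot I(g_u)}\le\frac\Delta2.$$
The second changes by at most $1/(2R)\le\eta/2$.

The indicator of a leaf at depth $h\le k$ has at most $B$ nonzero coefficients of degree at most $M$, each of magnitude $2^{-h}$. Summing over leaves, as in [KM93], gives
$$\sum_{|A|\le M}|\hat Q(A)|\le B\qquad\text{and}\qquad\sum_i\sum_{|A|\le M}|\hat q_i(A)|\le kB.$$
It therefore suffices to estimate every $\widehat{g_u}(A)$ and $a(A,i)$ with $|A|\le M$ to accuracy $\Delta/(2kB)$.

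Draw $x\in u$ uniformly and $z,z'\sim\rho_0$ independently, and query $f(xz)$ and $f(xz')$. Let $\kappa(t)=\rho_0(t-\rho_0)/(1-\rho_0^2)$, so that $|\kappa(\pm1)|\le k/\eta$. Writing $f$ as an affine function of its $i$-th input shows that
$$D_ig(x)=x_i\,\mathbb E_z[f(xz)\,\kappa(z_i)].$$
Thus $\chi_A(x)f(xz)$ is an unbiased estimate of $\widehat{g_u}(A)$, and $\chi_A(x)f(xz)f(xz')\kappa(z_i)\kappa(z_i')$ is an unbiased estimate of $a(A,i)$. Both are bounded by $(k/\eta)^2$, and the same two queries serve all $A$ and $i$. Only sets with $|A|\le k$ occur in the sums, so there are $d^{O(k)}$ quantities to estimate. Hoeffding's inequality and a union bound finish the proof. ∎

Both subroutines use these estimates and a fresh $z\sim\rho$:

- $\mathrm{Split}(u)$ finds the tree $Q$ with the largest estimate of $\mathrm{Score}_\rho(g_u,Q)$ and returns $Q^z$.
- $\mathrm{Complete}(u)$ finds the labeled tree $Q$ with the largest estimate of $\langle g_u,N_\rho Q\rangle$ and returns $Q^z$.

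Let $T'$ be the tree computed by $\mathrm{Strand}$. Our hypothesis is $T(x)=T'(xz_0)$, where $z_0\sim\rho_0$ is read from the seed.

*Proof of Theorem 4.* Let $\mu(u)=\max_Q\mathrm{Score}_\rho(g_u,Q)$, which is at most $k$. By Lemma 6, the tree found by $\mathrm{Split}(u)$ has expected score at least $\mu(u)-3\Delta$. By (7) and (9),
$$\sum_{t=0}^{R-1}\big(\mathbb E[\mu(u_t)]-3\Delta\big)\le I(g)\le R\Delta.$$
Hence $\mathbb E[\mu(u_r)]\le4\Delta$. Applying Lemma 5 to $g_{u_r}$ and $T^\star_{u_r}$, and then Jensen's inequality,
$$\mathbb E\,\langle g_{u_r},N_\rho T^\star_{u_r}\rangle\ge\langle g,T^\star\rangle-\tfrac1m\sqrt{4k\Delta}=\langle g,T^\star\rangle-2\eta.$$
The tree $T^\star_{u_r}$ is one of the candidates considered by $\mathrm{Complete}$. By Lemma 6, the chosen candidate is worse by at most $2\eta+2\Delta/k\le3\eta$ in expectation. Together with (8), this gives
$$\mathbb E\langle f,T\rangle=\mathbb E\langle g,T'\rangle\ge\langle g,T^\star\rangle-5\eta\ge\langle f,T^\star\rangle-6\eta.$$
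Since $\langle f,T\rangle=1-2\,\mathrm{error}_f(T)$, the error bound follows.

The depth is at most $Rk$, and $R\le2/(\eta^3\beta^2)$. Also $R\le\lceil k^2/\eta^3\rceil$, so a strand makes $B^2\cdot\mathrm{poly}(k,1/\eta)\cdot\log d$ queries.

It remains to choose $\beta$. Let $L=\ln(4/(\eta^3\beta^2))$. If $m=1$ then $\rho=0$ and $M=0$. Otherwise $m\le2\beta k$ and $M\le m\ln(2R)$. In both cases $M\le2\beta Lk$.

Take $\beta=c_0\gamma/\log^2(1/(\gamma\varepsilon))$ for a small absolute constant $c_0$. Then $2\beta L\le\frac12$, and the binary entropy of $2\beta L$ is at most $\gamma/2$. Therefore $B^2\le2^{\gamma k}$ and $R=\tilde O(1/(\gamma^2\varepsilon^3))$. ∎

### 4.3 Removing the dependence on the dimension

We hash the variables into buckets, as is customary in junta testing [FKR+04, DLM+07]. We need a version of this reduction that makes no queries of its own and preserves the distance to trees.

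For uniform $\sigma:[d]\to[d']$ and uniform $z\in\{\pm1\}^d$, associate with each function $h$ the function
$$\tilde h(w)=h(z_1w_{\sigma(1)},\dots,z_dw_{\sigma(d)}),\qquad w\in\{\pm1\}^{d'}.$$

**Lemma 7 (Hashing preserves the distance to trees).** *For $S\ge2$ and $\eta\in(0,\frac12)$ there is $d'=(S/\eta)^{O(1)}$ such that for every $f$ and every $S'\le S$,*
$$\mathrm{opt}_{S'}(f)-3\eta\le\mathbb E[\mathrm{opt}_{S'}(\tilde f)]\le\mathrm{opt}_{S'}(f).$$

*Proof.* If $T$ has size $S'$, then $\tilde T$ is computed by a tree of size at most $S'$, and $\mathbb E[\mathrm{error}_{\tilde f}(\tilde T)]=\mathrm{error}_f(T)$. This is the upper bound.

For the lower bound, set
$$k=\lceil\log(S/\eta)\rceil,\qquad\tau=\frac{\eta^4}{2k\,9^kS^2},\qquad d'=\Big\lceil\frac{k^2}{\tau^2\eta}\Big\rceil.$$
Let $f_1$ be the part of $f$ of degree at most $k$, and let $\lambda_i=\mathbb E[(D_if_1)^2]$. Since $\sum_i\lambda_i\le k$, the set $J=\{i:\lambda_i\ge\tau\}$ has at most $k/\tau$ elements. Let $f_2$ be the part of $f_1$ supported on subsets of $J$.

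Let $\mathrm{odd}(A)$ be the set of buckets that receive an odd number of elements of $A$. Then $\tilde h=\sum_A\hat h(A)\chi_A(z)\chi_{\mathrm{odd}(A)}$. Fix $\sigma$ and a family $\mathcal B$ of subsets of $[d']$. The Fourier weight of $\tilde h$ on $\mathcal B$, averaged over $z$, is
$$\sum_{A:\ \mathrm{odd}(A)\in\mathcal B}\hat h(A)^2.\tag{10}$$

Let $Q$ be an optimal size-$S'$ tree for $\tilde f$, truncated at depth $k$. By (1), $\langle\tilde f,Q\rangle\ge1-2\,\mathrm{opt}_{S'}(\tilde f)-2\eta$. We convert $Q$ into a tree for $f$ in four steps, each of which loses at most $\eta$ of correlation in expectation.

*Step 1: replace $\tilde f$ by $\tilde f_1$.* Since $Q$ has degree at most $k$, the loss is at most the norm of the part of $\tilde f-\tilde f_1$ of degree at most $k$.

Let $|A|>k$, and expose $\sigma$ on all but $k+1$ elements of $A$. If more than $2k+1$ buckets are odd at this point, then $|\mathrm{odd}(A)|>k$. Otherwise, except with probability $(k+1)(3k+1)/d'\le\eta^2$, the remaining elements fall into distinct even buckets, and again $|\mathrm{odd}(A)|>k$. By (10), the expected loss is at most $\eta$.

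*Step 2: remove the variables outside $\sigma(J)$.* Let $Y=\max_{j\notin\sigma(J)}\mathbb E_w[(D_j\tilde f_1)^2]$. Fix $\sigma$, $w$, and $j\notin\sigma(J)$. Then $D_j\tilde f_1(w)$ is a polynomial of degree at most $k$ in $z$, and its second moment is at most
$$\Lambda_j=\sum_{i\notin J,\ \sigma(i)=j}\lambda_i.$$
Bonami's lemma states that $\mathbb E[P^4]\le9^k\,\mathbb E[P^2]^2$ for every polynomial $P$ of degree at most $k$ in uniform signs [O'D14, Chapter 9]. Hence
$$\mathbb E[Y^2]\le9^k\,\mathbb E_\sigma\sum_j\Lambda_j^2\le9^k\Big(\tau k+\frac{k^2}{d'}\Big)\le\frac{\eta^4}{S^2}.$$

Let $U$ be the set of variables of $Q$ outside $\sigma(J)$, so that $|U|\le S$. Let $\mathbb E_U$ denote averaging over these variables. Then
$$\langle\tilde f_1,Q-\mathbb E_UQ\rangle=\langle\tilde f_1-\mathbb E_U\tilde f_1,Q\rangle\le\sqrt{SY}.$$
So some assignment to $U$ turns $Q$ into a tree $Q'$ on $\sigma(J)$ at a loss of at most $\sqrt{SY}$. The expectation of this loss is at most $(S^2\,\mathbb E[Y^2])^{1/4}\le\eta$.

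*Step 3: replace $\tilde f_1$ by $\tilde f_2$.* The loss is at most the norm of the part of $\tilde f_1-\tilde f_2$ supported on subsets of $\sigma(J)$. Let $|A|\le k$ and $i\in A\setminus J$. We can have $\mathrm{odd}(A)\subseteq\sigma(J)$ only if $i$ shares a bucket with another element of $A\cup J$. This has probability at most $(k+|J|)/d'\le\eta^2$. By (10), the expected loss is at most $\eta$.

*Step 4: undo the hashing.* Except with probability $|J|^2/d'\le\eta$, the map $\sigma$ is injective on $J$. In that case $Q'=\tilde T$ for a tree $T$ on $J$ of size at most $S'$ and depth at most $k$, and
$$\langle\tilde f_2,Q'\rangle=\langle f_2,T\rangle=\langle f,T\rangle\le1-2\,\mathrm{opt}_{S'}(f).$$
If $\sigma$ is not injective on $J$, we use the trivial bound $2\,\mathrm{opt}_{S'}(f)-2\,\mathrm{opt}_{S'}(\tilde f)\le1$.

Adding the four losses to the truncation loss gives $2\,\mathrm{opt}_{S'}(f)-2\,\mathbb E[\mathrm{opt}_{S'}(\tilde f)]\le6\eta$. ∎

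*Proof of Theorem 3.* We use the learner of Theorem 1 for (a) and the learner of Theorem 2 for (b), each with accuracy $\varepsilon/4$. This changes only the constants hidden in $c$ and in the exponent of $S$. In case (a), write $S=Ks$. Take $d'$ from Lemma 7 with $\eta=\varepsilon/12$.

In one trial we draw $\sigma$, $z$, a seed, and a uniform $w\in\{\pm1\}^{d'}$. We run the learner on $\tilde f$ at $w$, and record whether its output differs from $\tilde f(w)$. A query to $\tilde f$ costs one query to $f$, and $\log d'=O(\log(S/\varepsilon))$. So a trial stays within the stated query bounds.

Let $\nu$ be the probability that a trial records a mistake. The hypothesis always has size at most $S$, so
$$\nu\ge\mathbb E[\mathrm{opt}_S(\tilde f)]\ge\mathrm{opt}_S(f)-\varepsilon/4.$$
In case (a), if $f$ is a size-$s$ tree then so is $\tilde f$, and $\nu\le\varepsilon/4$. In case (b),
$$\nu\le\mathbb E[\mathrm{opt}_s(\tilde f)]+\varepsilon/4\le\mathrm{opt}_s(f)+\varepsilon/4.$$

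The average of $O(1/\varepsilon^2)$ independent trials is within $\varepsilon/5$ of $\nu$ with probability at least $\frac23$. For (b) we output this average. For (a) we accept if and only if it is below $\varepsilon/2$. ∎

## 5 Conclusion

We have shown that testing decision trees takes fewer queries than learning them, in any dimension, once the tester may vouch for a tree that is larger by a polylogarithmic factor. With a large enough polynomial slack, the exponent of the query complexity can be made as small as we like, even for arbitrary targets. Both results grow strands as in [BGLT20], with a minibatch selecting an entire subtree at each step. Several questions remain.

- Our saving disappears as $K$ approaches $1$. Is there an $o(s)$-query tester with no slack at all?
- Theorem 1 assumes that the target is exactly a tree, and its exponent $c$ depends on $\varepsilon$. Can either restriction be removed?
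- We do not know whether the size exponent in Theorem 2 must grow as $\gamma$ shrinks. Does one fixed polynomial slack allow $s^{o(1)}$ queries?
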